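\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Convergence Proof for the\\ Non-Uniform Directed Physarum Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-uniform directed Physarum dynamics $\dot x = D(q(x)-x)$ moves a positive
vector $x$ towards the minimum energy solution $q(x)$ of a linear system, each
coordinate at its own speed. A theorem of Facca, Karrenbauer, Kolev, and Mehlhorn
states that this dynamics solves every feasible linear program in standard form
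with positive costs.

We give a short, self-contained proof. Its main step is an exact formula for the
derivative of a weighted relative entropy plus a reduced-cost term. The proof needs
no determinant estimates and no extension of the dynamics to the boundary of the
orthant. It repairs an invalid step in the original argument, and it shows in
addition that every trajectory converges to a single optimal solution.
\end{abstract}

\section{Introduction}

When the slime mold \emph{Physarum polycephalum} is spread over a maze containing
two food sources, it withdraws to a shortest route between them~\cite{NYT}. The
differential equations proposed for this behavior~\cite{TKN} have a directed
variant that applies to the linear program
\begin{equation}\label{LP}
\text{minimize } c^Tx \text{ subject to } Ax=b,\ x\ge 0,
\end{equation}
where $A\in\R^{n\times m}$, $b\in\R^n$, and $c\in\R^m_{>0}$. Let $F$ be the
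feasible set, which is assumed to be non-empty. Since $c>0$, the optimal value
$\opt$ is attained. Let $I$ be the set of indices $i$ such that $z_i>0$ for some
optimal solution $z$. As in~\cite{FKKM}, we exclude the trivial case
$I=\emptyset$, that is, $b=0$.

The state space is $G=\R^m_{>0}$. A state $x\in G$ determines a matrix of
resistances and a minimum energy solution,
\[
R=R(x)=\diag(c_1/x_1,\dots,c_m/x_m),\qquad
q=q(x)=\argmin_f\,\{\,f^TRf \mid Af=b\,\}.
\]
Given reactivities $d_1,\dots,d_m>0$ and $D=\diag(d_1,\dots,d_m)$, the
\emph{non-uniform directed Physarum dynamics} is
\begin{equation}\label{dynamics}
\dot x=D(q(x)-x),\qquad x(0)=x^0\in G.
\end{equation}
The initial point need not be feasible. The following is the main theorem of Facca,
Karrenbauer, Kolev, and Mehlhorn~\cite[Theorem~2]{FKKM}, strengthened by its last
sentence.

\begin{theorem}\label{main}
For every $x^0\in G$, there is a unique solution $x:[0,\infty)\to G$
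of~\eqref{dynamics}, and
\begin{enumerate}
\item $\inf_t x_i(t)>0$ for every $i\in I$,
\item $\lim_{t\to\infty}\dist(x(t),F)=0$,
\item $\lim_{t\to\infty}c^Tx(t)=\opt$.
\end{enumerate}
In fact, $x(t)$ converges to an optimal solution of~\eqref{LP}.
\end{theorem}

The obstacle is that trajectories of~\eqref{dynamics} may leave $F$, and outside
$F$ the gap $c^Tx-\opt$ can be negative. We therefore measure the gap by $s^Tx$,
where $s\ge0$ is the vector of reduced costs of an optimal dual solution. The two
measures agree on $F$, but $s^Tx$ is non-negative on the whole orthant.

For $u>0$, let $\varphi_0(u)=u$ and $\varphi_a(u)=u-a-a\ln(u/a)$ if $a>0$. With
each optimal solution $z$ we associate the Lyapunov function
\begin{equation}\label{V}
V_z(x)=\sum_{i=1}^m\frac{c_i\,\varphi_{z_i}(x_i)+s_ix_i}{d_i}.
\end{equation}
We will see that its derivative along~\eqref{dynamics} is
\begin{equation}\label{identity}
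\dot V_z(x)=-(q-x)^TR\,(q-x)-s^Tx .
\end{equation}
The first term enforces feasibility in the limit, and the second enforces
optimality. Besides elementary calculus, the proof uses two textbook facts: LP
duality and the continuation theorem for differential equations.

Section~\ref{related} discusses earlier work. Section~\ref{lyapunov}
proves~\eqref{identity}, Section~\ref{existence} derives global existence, and
Section~\ref{together} derives convergence. Section~\ref{example}, which is not
needed for the proof, shows why the Lyapunov function of~\cite{FKKM} has to be
changed.

\section{Biological Background and Related Work}\label{related}

Tero, Kobayashi, and Nakagaki~\cite{TKN} describe the mold as a network of tubes.
Tube $i$ has length $c_i$ and capacity $x_i$, carries the flow $q_i$, and adapts by
the rule $\dot x_i=|q_i|-x_i$. Factors $d_i$ allow tubes to adapt at different
speeds; this undirected non-uniform model is analyzed in~\cite{KKM}. Dropping the
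absolute value gives the directed model. Its uniform case, in which all $d_i=1$,
was treated by Ito et al.~\cite{IJNT} for transshipment problems, and by Johannson
and Zou~\cite{JZ} and Straszak and Vishnoi~\cite{SV} for positive linear programs.
For that case, \cite{SV} proves global existence and convergence to a single
optimal solution. Bonifaci~\cite{Bon} bounds the convergence time from a feasible
start by means of a relative entropy potential.

For the non-uniform directed model, a convergence claim in~\cite{BBDKM} was later
withdrawn, and the only other argument we know is that of~\cite{FKKM}. It obtains
existence from a barrier function and two subdeterminant estimates imported
from~\cite{BBKKM,SV}. It also extends the vector field to part of the boundary of
$G$, proves that the extension is continuous, and evaluates the derivative of a
Lyapunov function at limit points. That function is not monotone in general
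(Section~\ref{example}). In our proof a single identity supplies the a priori
bounds, item~1, and convergence, and $q$ is only ever evaluated in $G$.

Several ingredients are borrowed. The logarithmic part of~\eqref{V} is the barrier
of~\cite{SV} with the weights $1/d_i$ of~\cite{FKKM}, and $V_z$ differs from the
Lyapunov function of~\cite{FKKM} by an affine term. Both papers derive existence
from a bound on $Rq$, as we do. This bound, Lemma~\ref{bound} below, is a form of
the boundedness of scaled projections due to Dikin (see~\cite{VL}),
Stewart~\cite{Ste}, and Todd~\cite{Tod}; we prove it by a sign argument in the
manner of Stewart. Centering a Bregman distance at a limit point is a standard way
to prove convergence of a trajectory; see Alvarez, Bolte, and Brahic~\cite{ABB},
who study flows inside the feasible set and also characterize their limits. What is
new, to our knowledge, is the reduced-cost term in~\eqref{V} and the resulting
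identity~\eqref{identity}.

\section{The Lyapunov Function}\label{lyapunov}

\begin{fact}[LP duality, {\cite[Section~7.4]{Sch}}]\label{duality}
There is a $y\in\R^n$ with $A^Ty\le c$ and $b^Ty=\opt$.
\end{fact}

Fix such a $y$ and let $s=c-A^Ty\ge0$. Then
\begin{equation}\label{gap}
s^Tf=c^Tf-\opt\qquad\text{for every $f\in\R^m$ with $Af=b$.}
\end{equation}
We also need the usual optimality condition for $q$.

\begin{lemma}\label{orthogonal}
The map $q$ is smooth on $G$, and $h^TR(x)q(x)=0$ for all $x\in G$ and
$h\in\ker A$.
\end{lemma}

\begin{proof}
After deleting redundant equations, $A$ has full row rank. The Lagrange condition
for $q$ is $Rq=A^Tp$ for some $p$, which gives the orthogonality. Together with
$Aq=b$, it gives $q=R^{-1}A^T(AR^{-1}A^T)^{-1}b$, which is smooth in $x$.
\end{proof}

We have $\varphi_a'(u)=(u-a)/u$ for all $a\ge0$. If $a>0$, then $\varphi_a$
decreases strictly from $\infty$ to $0$ on $(0,a]$ and increases strictly from $0$
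to $\infty$ on $[a,\infty)$. This gives the following two properties, which are
obvious for $a=0$.
\begin{itemize}
\item[(P1)] $\varphi_a\ge0$, and $\varphi_a(u)\to0$ if and only if $u\to a$.
\item[(P2)] On any set on which $\varphi_a(u)$ is bounded, so are $u$ and $a/u$.
\end{itemize}
In particular, all terms in~\eqref{V} are non-negative.

\begin{theorem}[\textbf{Lyapunov identity}]\label{thm:identity}
For every optimal solution $z$ and every $x\in G$, the derivative
$\dot V_z(x)=\nabla V_z(x)^TD(q-x)$ is given by~\eqref{identity}. In particular,
$\dot V_z(x)\le0$.
\end{theorem}

\begin{proof}
Differentiating~\eqref{V} gives $D\,\nabla V_z(x)=R(x-z)+s$. Writing
$x-z=-(q-x)+(q-z)$, we obtain
\[
\dot V_z(x)=-(q-x)^TR\,(q-x)+(q-z)^TR\,(q-x)+s^Tq-s^Tx .
\]
Since $q-z\in\ker A$ and $Rx=c$, Lemma~\ref{orthogonal} and~\eqref{gap} yield
\[
(q-z)^TR\,(q-x)=-c^T(q-z)=-s^Tq .
\]
Thus the two middle terms cancel.
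\end{proof}

\begin{corollary}\label{apriori}
Let $x:[0,T)\to G$ solve~\eqref{dynamics}, where $0<T\le\infty$, and let $z$ be an
optimal solution. Then $x_i(t)$ and $z_i/x_i(t)$ are bounded on $[0,T)$ for
every $i$.
\end{corollary}

\begin{proof}
We have $(c_i/d_i)\,\varphi_{z_i}(x_i(t))\le V_z(x(t))\le V_z(x^0)$. Apply (P2).
\end{proof}

\section{Existence of a Solution}\label{existence}

We have to rule out that a coordinate reaches zero in finite time. For this we
bound the vector $Rq$, whose entries are $c_iq_i/x_i$.

\begin{lemma}\label{bound}
Let $Az=b$ and $S\subseteq G$. If $R(x)z$ is bounded on $S$, then so is $R(x)q(x)$.
\end{lemma}

\begin{proof}
Otherwise there are $x^1,x^2,\ldots\in S$ with
$0<\lambda_k:=\|R(x^k)q(x^k)\|\to\infty$. Let $h^k=q(x^k)-z\in\ker A$. Passing to a
subsequence, we may assume that all $h^k$ have the same sign pattern in
$\{-,0,+\}^m$, and that $R(x^k)q(x^k)/\lambda_k$ converges to a unit vector $v$.
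By Lemma~\ref{orthogonal}, $v^Th^1=0$.

On the other hand, $R(x^k)z/\lambda_k\to0$, and so $v=\lim_k R(x^k)h^k/\lambda_k$.
Every vector in this sequence has the sign pattern of $h^1$. Hence $v_ih^1_i>0$
whenever $v_i\ne0$. Thus $v^Th^1>0$, a contradiction.
\end{proof}

\begin{fact}[Continuation, {\cite[Section~2.4]{Per}}]\label{ode}
Let $g:G\to\R^m$ be continuously differentiable and $x^0\in G$. Then
$\dot x=g(x)$, $x(0)=x^0$ has a unique maximal solution $x:[0,T)\to G$, where
$0<T\le\infty$. If $T<\infty$, then no compact subset of $G$ contains this
solution.
\end{fact}

\begin{theorem}[\textbf{Global existence}]\label{thm:existence}
For every $x^0\in G$, there is a unique solution $x:[0,\infty)\to G$
of~\eqref{dynamics}.
\end{theorem}

\begin{proof}
Fact~\ref{ode} applies by Lemma~\ref{orthogonal}. Let $x:[0,T)\to G$ be the maximal
solution and let $z$ be optimal. Along the solution, $Rz$ is bounded by
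Corollary~\ref{apriori}, and hence $Rq$ is bounded by Lemma~\ref{bound}. So there
is a constant $K$ with
\[
\Bigl|\frac{d}{dt}\ln x_i\Bigr|=d_i\,\Bigl|\frac{q_i}{x_i}-1\Bigr|\le K
\qquad\text{for all $i$ and all $t\in[0,T)$.}
\]
If $T$ were finite, the solution would stay in the compact box
$\prod_i[x^0_ie^{-KT},\,x^0_ie^{KT}]\subset G$, contrary to Fact~\ref{ode}.
\end{proof}

\section{Putting it Together}\label{together}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $x(t)$ be the solution given by Theorem~\ref{thm:existence}. For $i\in I$,
apply Corollary~\ref{apriori} to an optimal $z$ with $z_i>0$. This proves item~1.

Next we find one optimal limit point. Fix an optimal $z$. Since $V_z(x(t))$ is
non-negative and non-increasing, there are times $t_k\to\infty$ with
$\dot V_z(x(t_k))\to0$. The trajectory is bounded by Corollary~\ref{apriori}.
Hence the resistances $c_i/x_i(t)$ are bounded away from zero, and we may assume
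that $x(t_k)\to\bar x\ge0$. Now~\eqref{identity} gives
\[
q(x(t_k))-x(t_k)\to0\qquad\text{and}\qquad s^T\bar x=0 .
\]
Since $Aq=b$, the first relation implies $A\bar x=b$. By~\eqref{gap}, the second
then shows that $\bar x$ is optimal.

We may therefore use $\bar x$ in place of $z$. By (P1), and because
$s_i\bar x_i=0$ for every $i$, we have $V_{\bar x}(x(t_k))\to0$. But
$V_{\bar x}(x(t))$ is non-increasing, so it tends to $0$ as $t\to\infty$. By (P1)
again, $x(t)\to\bar x$. Items~2 and~3 follow.
\end{proof}

The identity also tells us which optimal solution is reached.

\begin{corollary}
The limit $\bar x$ is the unique minimizer of
$\sum_i(c_i/d_i)\,\varphi_{z_i}(x^0_i)$ over all optimal solutions $z$.
\end{corollary}

\begin{proof}
This sum differs from $V_z(x^0)$ by a term independent of $z$. The right-hand side
of~\eqref{identity} does not depend on $z$ either, so $V_z-V_{\bar x}$ is constant
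along the trajectory. Hence $V_z(x^0)-V_{\bar x}(x^0)=\lim_{t\to\infty}V_z(x(t))$,
which is positive for $z\ne\bar x$ by (P1).
\end{proof}

\section{The Role of the Reduced Costs: A Simple Example}\label{example}

For an optimal solution $z$ with support $I$, the function used in~\cite{FKKM} is
\[
U(x)=2c^TD^{-1}x-\sum_{i\in I}\frac{c_iz_i}{d_i}\ln x_i .
\]
Up to an additive constant, this is~\eqref{V} with $c$ in place of $s$. Since
$(c-s)^Tq=\opt$, identity~\eqref{identity} gives
\[
\dot U(x)=-(q-x)^TR\,(q-x)-(c^Tx-\opt).
\]
Theorems~3 and~5 of~\cite{FKKM} assert that $\dot U\le0$ throughout $G$. The
inequality marked~(3) in the proof of Theorem~5 there is $c^Tx\ge\opt$, which can
fail for infeasible $x$. So can the assertion itself. Consider ``minimize $x$
subject to $x=1$, $x\ge0$'' with $D=1$. Here $q=1$ and $U(x)=2x-\ln x$, and
therefore
\[
\dot U(x)=\frac{(2x-1)(1-x)}{x}>0\qquad\text{for }\tfrac12<x<1 .
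\]
Thus $U$ increases strictly along the entire trajectory $x(t)=1-e^{-t}/4$. In this
example $s=0$, so $V_z(x)=x-1-\ln x$ and $\dot V_z(x)=-(1-x)^2/x$, in agreement
with~\eqref{identity}.

{\footnotesize
\begin{thebibliography}{FKKM20}

\bibitem[ABB04]{ABB}
F.~Alvarez, J.~Bolte, and O.~Brahic.
Hessian Riemannian gradient flows in convex programming.
\emph{SIAM J. Control Optim.}, 43(2):477--501, 2004.

\bibitem[BBD$^+$13]{BBDKM}
L.~Becchetti, V.~Bonifaci, M.~Dirnberger, A.~Karrenbauer, and K.~Mehlhorn.
Physarum can compute shortest paths: Convergence proofs and complexity bounds.
In \emph{ICALP}, LNCS 7966, pages 472--483, 2013. Erratum, January 2020.

\bibitem[BBK$^+$19]{BBKKM}
R.~Becker, V.~Bonifaci, A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn.
Two results on slime mold computations.
\emph{Theoret. Comput. Sci.}, 773:79--106, 2019.

\bibitem[Bon17]{Bon}
V.~Bonifaci.
On the convergence time of a natural dynamics for linear programming.
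In \emph{ISAAC}, 2017. arXiv:1611.06729.

\bibitem[FKKM20]{FKKM}
E.~Facca, A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn.
Convergence of the non-uniform directed Physarum model.
arXiv:1906.07781. All references are to the version of February 2020.

\bibitem[IJNT11]{IJNT}
K.~Ito, A.~Johansson, T.~Nakagaki, and A.~Tero.
Convergence properties for the Physarum solver. arXiv:1101.5249, 2011.

\bibitem[JZ12]{JZ}
A.~Johannson and J.~Zou.
A slime mold solver for linear programming problems.
In \emph{CiE}, pages 344--354, 2012.

\bibitem[KKM19]{KKM}
A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn.
Convergence of the non-uniform Physarum dynamics. arXiv:1901.07231, 2019.

\bibitem[NYT00]{NYT}
T.~Nakagaki, H.~Yamada, and \'A.~T\'oth.
Maze-solving by an amoeboid organism. \emph{Nature}, 407:470, 2000.

\bibitem[Per01]{Per}
L.~Perko.
\emph{Differential Equations and Dynamical Systems}. Springer, third edition, 2001.

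\bibitem[Sch86]{Sch}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Ste89]{Ste}
G.~W. Stewart.
On scaled projections and pseudoinverses.
\emph{Linear Algebra Appl.}, 112:189--193, 1989.

\bibitem[SV16]{SV}
D.~Straszak and N.~K. Vishnoi.
On a natural dynamics for linear programming.
In \emph{ITCS}, 2016. arXiv:1511.07020.

\bibitem[TKN07]{TKN}
A.~Tero, R.~Kobayashi, and T.~Nakagaki.
A mathematical model for adaptive transport network in path finding by true slime
mold. \emph{J. Theoret. Biol.}, 244:553--564, 2007.

\bibitem[Tod90]{Tod}
M.~J. Todd.
A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming
algorithm. \emph{Oper. Res.}, 38:1006--1018, 1990.

\bibitem[VL90]{VL}
R.~J. Vanderbei and J.~C. Lagarias.
I.~I.~Dikin's convergence result for the affine-scaling algorithm.
\emph{Contemp. Math.}, 114, 1990.

\end{thebibliography}
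}

\end{document}
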